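\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\def\argmin{\mathop{\rm argmin}}
\def\lexmin{\mathop{\rm lexmin}}
\def\conv{\mathop{\rm conv}}
\def\dist{\mathop{\rm dist}}
\def\prox{{\rm prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{\LARGE \bf The Exact Number of Nested Limits in\\ Multilevel Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative regularization solves a bilevel problem over a directed network by merging two limits, one in the iteration counter and one in the regularization parameter. We ask how far this merging can be taken when there are $\ell$ convex levels, the last one strongly convex, and how the answer depends on which agent knows which cost function. Let $s$ be the largest number of initial levels that a single agent knows in full. We prove that, above an explicit dimension threshold, the least number of nested limits is exactly $\max\{1,\ell-s-1\}$. The result has two parts: (i) A push-pull method with rounded gradients attains this number over directed networks; (ii) With fewer limits, every randomized protocol fails with probability one on some instance. The second part holds even if the agents broadcast, exchange exact gradients, and perform arbitrary Borel computations on the functions they know. In particular, $\ell-1$ limits are still needed when each agent knows every cost function except one term of the first level.
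\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns a hierarchy of $\ell\geq 2$ optimization problems shared by $m$ agents. Starting from $X_0\triangleq\mathbb{R}^n$, let
\begin{align}\label{eqn:problem}
X_j\triangleq\argmin_{x\in X_{j-1}}F_j(x),\quad F_j\triangleq\sum_{e\in E_j}\phi_e,\quad j\in[\ell].
\end{align}
The index sets $E_j$ are finite, nonempty, and disjoint. We call the functions $\phi_e$ \emph{terms}. An \emph{instance} is a choice of terms satisfying the following conditions.
\begin{assumption}\label{assum:problem}
(a) Each $\phi_e:\mathbb{R}^n\to\mathbb{R}$ is convex and has a Lipschitz gradient. (b) $F_\ell$ is strongly convex. (c) The sets $X_1,\ldots,X_{\ell-1}$ are nonempty.
\end{assumption}
The set $X_\ell$ then consists of one point $x^*$, which the agents wish to find. Agent $i$ knows the terms indexed by a set $I_i$. These sets may overlap, and each term is known to at least one agent. The sets $E_j$ and $I_i$ form the \emph{ownership pattern}, which is fixed and public. We associate two integers with it:
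\begin{align}
s&\triangleq\max\{j\geq0 : E_1\cup\cdots\cup E_j\subseteq I_i\text{ for some }i\},\notag\\
d&\triangleq\max\{1,\ \ell-s-1\}.\label{eqn:d}
\end{align}

\noindent\textbf{Special cases of the model:} (i) The bilevel model of Yousefian \cite{You21} has $\ell=2$, and each agent holds one private term on each level. For $m\geq2$, this gives $s=0$ and $d=1$.

\noindent (ii) Two uses of that model are given in \cite{You21}. The inner level can encode constraints, or the outer level can select the least-norm minimizer of a merely convex cost. Doing both at once requires three levels:
\begin{align}\label{eqn:three}
F_1=\textstyle\sum_{i=1}^m\psi_i,\quad F_2=\sum_{i=1}^m g_i,\quad F_3=\tfrac12\|\cdot\|^2.
\end{align}
Here $\psi_i\geq0$ is a penalty that vanishes exactly on the constraint set of agent $i$, and these sets have a common point.

\noindent\textbf{Existing theory on hierarchical optimization:} The classical approach to \eqref{eqn:problem} is Tikhonov regularization (see, e.g., \cite{Att96}). One minimizes $F_1+\eta_1(F_2+\eta_2(F_3+\cdots))$ by an iterative method and then sends $\eta_1,\ldots,\eta_{\ell-1}$ to zero, in this order. Counting the iterations, this takes $\ell$ nested limits. For $\ell=2$, iterative regularization (IR) ties the parameter to the iteration counter and needs one limit \cite{Sol07,SS17}. Yousefian \cite{You21} brought IR to directed networks through the push-pull method \cite{PSXN21}, and \cite{QYZ24} extended this to equilibrium selection. Recent complexity bounds for two levels can be found in \cite{SSJ26}.

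For more levels, single-loop methods have been analyzed with parameters adapted to the functions \cite{Cab05} and under regularity or consistency conditions \cite{SKM}. On the negative side, Zhang et al.\ \cite{ZCXZ24} show that zero-respecting methods cannot approximate the optimal value of every bilevel problem within a prescribed number of steps. Abernethy et al.\ \cite{ASS24} show that a related lexicographic problem can be unstable when its levels are solved inexactly. Lower bounds for distributed optimization typically count the bits or rounds needed for a given accuracy \cite{TL87,AS15}.

Counting nested limits goes back to the towers of algorithms of Doyle and McMullen \cite{DM89} and to the solvability complexity index \cite{Han11,BCHNS}. In that theory, an algorithm reads finitely many values of its input. An agent in a network can do more, since it may know its own functions completely.

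\noindent\textbf{Research gap and contributions:} The number of nested limits counts the accuracy parameters that no update rule, however adaptive, can tie together. IR saves one of the $\ell$ limits. We ask whether a network can save more through richer communication, local computation, or replication of data. Theorem~\ref{thm:main} shows that the least number of limits is $d$, for every $\ell$ and every ownership pattern. Thus a further limit is saved for each initial level that one agent can solve alone, and nothing else helps in the worst case. We are not aware of published work that determines this number, even for centralized first-order methods, or that bounds it below when local computation is unrestricted.

The upper bound adapts the analysis of \cite{PSXN21,You21}. Most of the work is in the lower bound, which has three steps. We show that each further linear level can encode one more level of the Borel hierarchy. We then split the encoded sequence into random shares, each represented by one convex function. Finally, we show that the output of any finite conversation is continuous in probability as a function of that sequence.

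Several tools in this argument are classical: additive secret sharing, continuity of translation in $L^1$, and the majority-vote argument of computability theory \cite{LMSS56,Sac63}. Overlapping knowledge generalizes the multiparty model of \cite{CFL83}. Complexity that survives separate Borel processing of each input is the subject of the theory of potential Borel classes \cite{Lou80}.

\noindent\textbf{Notation:} We write $\mathbb{N}=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. Local vectors are treated as rows and stacked into bold matrices, such as $\mathbf{x}_k\in\mathbb{R}^{m\times n}$. A function is \emph{smooth} if its gradient is Lipschitz. The point $\prox_{t\phi}(x)$ minimizes $t\phi+\frac12\|\cdot-x\|^2$. Spaces of convex functions carry the topology of locally uniform convergence. For a nonempty compact set $K$, $\lexmin K$ is its lexicographically smallest point.

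Let $\mathcal{Z}\triangleq\{0,1\}^{\mathbb{N}}$, with the product topology, the uniform (fair coin) measure, and coordinatewise addition $\oplus$ modulo two. The map
\[
\tau(\alpha)\triangleq\textstyle\sum_{q\geq1}2\cdot3^{-q}\alpha_q
\]
is a continuous injection of $\mathcal{Z}$ into $[0,1]$. In a Polish space, $\Sigma^0_1$ is the class of open sets, $\Pi^0_t$ consists of the complements of $\Sigma^0_t$ sets, and $\Sigma^0_{t+1}$ consists of the countable unions of $\Pi^0_t$ sets.

\section{Algorithm outline}\label{sec:alg}
Let $\bar s\triangleq\min\{s,\ell-2\}$, so that $d=\ell-\bar s-1$. Number the agents so that agent $1$ knows all terms of the first $\bar s$ levels. This agent replaces those levels by the squared distance to $X_{\bar s}$. One loop then handles this penalty together with the next two levels. Each remaining level costs one more limit.

Assign every term to one agent that knows it, and let $F_{j,i}$ be the sum of the terms of level $j$ assigned to agent $i$. Given outer indices $k_2,\ldots,k_d\in\mathbb{N}$, set $H_{\ell,i}\triangleq F_{\ell,i}$ and
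\[
H_{j,i}\triangleq F_{j,i}+H_{j+1,i}/k_{j-\bar s},\qquad \bar s+2\leq j\leq\ell-1.
\]
The local inputs of Algorithm~\ref{alg:main} are
\begin{equation}\label{eqn:inputs}
\begin{aligned}
&\psi_1\triangleq\tfrac12\dist(\cdot,X_{\bar s})^2,\qquad \psi_i\triangleq0\quad(i>1),\\
&g_i\triangleq F_{\bar s+1,i},\qquad f_i\triangleq H_{\bar s+2,i}.
\end{aligned}
\end{equation}
We use the network conditions of \cite{PSXN21,You21}. The digraph of a nonnegative matrix $\mathbf{B}$ has an edge from $j$ to $i$ when $B_{ij}>0$.
\begin{assumption}\label{assum:RC}
(a) $\mathbf{R},\mathbf{C}\in\mathbb{R}^{m\times m}$ are nonnegative and have positive diagonals. (b) $\mathbf{R}\mathbf{1}=\mathbf{1}$ and $\mathbf{1}^T\mathbf{C}=\mathbf{1}^T$. (c) The digraphs of $\mathbf{R}$ and $\mathbf{C}^T$ have spanning trees with a common root.
\end{assumption}

\begin{algorithm}
\caption{Multilevel Regularized Push-Pull}\label{alg:main}
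\begin{algorithmic}[1]
\STATE \textbf{Input:} functions $\psi_i,g_i,f_i$ and points $x_{i,1}$, $i\in[m]$.
\STATE Let $\gamma_k:=k^{-1/2}$, $\lambda_k:=k^{-1/10}$, and\\ $\Phi_{i,k}:=\psi_i+\lambda_k^2g_i+\lambda_k^3f_i$.
\STATE Let $w_{i,k}$ denote $\nabla\Phi_{i,k}(x_{i,k})$ with each coordinate rounded down to a multiple of $1/k$. Set $y_{i,1}:=w_{i,1}$.
\FOR{$k=1,2,\ldots$ and all $i\in[m]$}
\STATE $x_{i,k+1}:=\sum_{j=1}^mR_{ij}(x_{j,k}-\gamma_ky_{j,k})$
\STATE $y_{i,k+1}:=\sum_{j=1}^mC_{ij}y_{j,k}+w_{i,k+1}-w_{i,k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}
The parameters involve no constant of the problem or the network. In matrix form, the updates read
\begin{align}
\mathbf{x}_{k+1}&=\mathbf{R}(\mathbf{x}_k-\gamma_k\mathbf{y}_k),\label{eqn:x}\\
\mathbf{y}_{k+1}&=\mathbf{C}\mathbf{y}_k+\mathbf{w}_{k+1}-\mathbf{w}_k.\label{eqn:y}
\end{align}

\section{Preliminaries of the analysis}
We first specify the methods against which Algorithm~\ref{alg:main} is compared. They communicate through a public board, so the lower bound will hold for every network.
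\begin{definition}[Protocols and depth]\label{def:protocol}
A \emph{run} starts with an empty board and a public seed $\omega$, uniform on $[0,1]$. At each step, a Borel rule applied to $\omega$ and the board selects one of three actions.

\noindent (a) \emph{Query.} The rule picks a term $e$, a point $x$, and $t>0$. The exact values of $\phi_e(x)$, $\nabla\phi_e(x)$, and $\prox_{t\phi_e}(x)$ are appended to the board.

\noindent (b) \emph{Message.} The rule picks an agent $i$, who appends an integer. This integer is a prescribed Borel function of $\omega$, the board, and the functions $(\phi_e)_{e\in I_i}$.

\noindent (c) \emph{Stop.} The rule returns a vector in $\mathbb{R}^n$.

\noindent A run must stop almost surely on each instance. A \emph{protocol of depth} $h\geq1$ is a collection of runs with a common seed, indexed by $\mathbf{k}=(k_1,\ldots,k_h)\in\mathbb{N}^h$. With outputs $x_{\mathbf{k}}$, it \emph{succeeds} if
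\begin{align}\label{eqn:success}
\limsup_{k_h\to\infty}\ \cdots\ \limsup_{k_1\to\infty}\ \|x_{\mathbf{k}}-x^*\|=0.
\end{align}
\end{definition}
\begin{remark}
Queries cover gradient tracking and proximal methods in exact arithmetic, with adaptive parameters and warm starts. Messages let an agent solve local problems exactly, test exact equalities, and report any local quantity to any finite precision. Arbitrary real messages must be excluded, since one real number can encode a whole function. Every output is produced after finitely many steps, so no run receives the exact limit of other runs.
\end{remark}
\begin{remark}
Condition \eqref{eqn:success} is unchanged if the distance is replaced by $\max_j\{F_j(x_{\mathbf{k}})-F_j(x^*)\}$, which combines the one-sided suboptimality and infeasibility measures of \cite{You21}. Indeed, this maximum is a continuous, coercive, nonnegative function that vanishes only at $x^*$.
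\end{remark}

We analyze Algorithm~\ref{alg:main} under the following conditions. We write $\psi,g,f,\Phi_k$ for the sums of the local functions.
\begin{assumption}[Inputs]\label{assum:inner}
(a) All $\psi_i,g_i,f_i$ are convex and smooth, and $f$ is $\mu$-strongly convex. (b) For some nonempty closed convex set $X$ and some $\kappa>0$, we have $\psi=0$ on $X$ and $\psi\geq\kappa\dist(\cdot,X)^2$. (c) $g$ attains its minimum on $X$.
\end{assumption}
The inputs \eqref{eqn:inputs} satisfy these conditions with $X=X_{\bar s}$. Let $\hat x$ minimize $f$ over $\argmin_Xg$, and let $x_k^*$ minimize $\Phi_k$ over $\mathbb{R}^n$. Part (i) below is classical.
\begin{lemma}[Regularized minimizers]\label{lem:tik}
(i) Let $X$ be closed and convex, let $g:\mathbb{R}^n\to\mathbb{R}$ be convex and attain its minimum on $X$, and let $f:\mathbb{R}^n\to\mathbb{R}$ be strongly convex. Then $\argmin_X(g+\eta f)\to\hat x$ as $\eta\downarrow0$. (ii) Under Assumption~\ref{assum:inner}, $x_k^*\to\hat x$ and $\|x^*_{k+1}-x^*_k\|=\mathcal{O}(k^{-9/10})$.
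\end{lemma}
\begin{proof}
Note that $\hat x$ is the only $x\in X$ with $g(x)\leq g(\hat x)$ and $f(x)\leq f(\hat x)$.

\noindent\textbf{(i)} The minimizer $x_\eta$ satisfies $g(x_\eta)+\eta f(x_\eta)\leq g(\hat x)+\eta f(\hat x)$ and $g(x_\eta)\geq g(\hat x)$. Hence $f(x_\eta)\leq f(\hat x)$, and the points $x_\eta$ are bounded. Each cluster point as $\eta\downarrow0$ has the properties that characterize $\hat x$.

\noindent\textbf{(ii)} Put $\delta_k\triangleq\dist(x_k^*,X)$ and $G\triangleq\|\nabla g(\hat x)\|$. Dividing $\Phi_k(x_k^*)\leq\Phi_k(\hat x)$ by $\lambda_k^2$ gives
\begin{align}\label{eqn:compare}
\kappa\delta_k^2/\lambda_k^2+g(x_k^*)-g(\hat x)\leq\lambda_k\big(f(\hat x)-f(x_k^*)\big).
\end{align}
Convexity and the optimality condition for $g$ on $X$ give $g(x_k^*)-g(\hat x)\geq-G\delta_k$. The left side of \eqref{eqn:compare} is therefore at least $-G^2\lambda_k^2/(4\kappa)$, and
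\[
f(x_k^*)\leq f(\hat x)+G^2\lambda_k/(4\kappa).
\]
Thus $\{x_k^*\}$ is bounded. By \eqref{eqn:compare}, $\delta_k\to0$ and $\limsup_kg(x_k^*)\leq g(\hat x)$, so every cluster point equals $\hat x$. Finally, strong convexity and $\nabla\Phi_k(x_k^*)=0$ give
\[
\mu\lambda_{k+1}^3\|x^*_{k+1}-x^*_k\|\leq\|\nabla\Phi_{k+1}(x_k^*)-\nabla\Phi_k(x_k^*)\|.
\]
The right side is $\mathcal{O}(\lambda_k^2/k)$, which proves the bound.
\end{proof}
The next lemma collects the facts we need about the mixing matrices.
\begin{lemma}[cf.\ \cite{PSXN21}]\label{lem:net}
Under Assumption~\ref{assum:RC}, there are nonnegative $u,v\in\mathbb{R}^m$ with $u^T\mathbf{R}=u^T$, $\mathbf{C}v=v$, $u^T\mathbf{1}=\mathbf{1}^Tv=m$, and $u^Tv>0$. There are also $\sigma\in(0,1)$ and norms on $\mathbb{R}^{m\times n}$ such that, for all $\mathbf{W}$,
\begin{align*}
\|(\mathbf{R}-\mathbf{1}u^T/m)\mathbf{W}\|_{\mathbf{R}}&\leq\sigma\|\mathbf{W}\|_{\mathbf{R}},\\
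\|(\mathbf{C}-v\mathbf{1}^T/m)\mathbf{W}\|_{\mathbf{C}}&\leq\sigma\|\mathbf{W}\|_{\mathbf{C}}.
\end{align*}
\end{lemma}

The remaining lemmas serve the lower bound. We use the following standard facts \cite[Section 22]{Kec95}. The classes $\Sigma^0_t$ and $\Pi^0_t$ are closed under continuous preimages. The class $\Pi^0_t$ is closed under finite unions and countable intersections. For each $t$ there is a \emph{universal} $\Sigma^0_t$ set $\mathcal{U}\subseteq\mathcal{Z}\times\mathcal{Z}$: every $\Sigma^0_t$ subset of $\mathcal{Z}$ equals $\{z:(\beta,z)\in\mathcal{U}\}$ for some $\beta\in\mathcal{Z}$, called a \emph{code} of that subset.

We first bound what $h$ limits can express. A real number (an array with $h=0$) \emph{settles} in $O\subseteq\mathbb{R}$ if it belongs to $O$. An array $Y\in\mathbb{R}^{\mathbb{N}^h}$ settles in $O$ if, for all large $k$, the slice $Y^{(k)}$ obtained by fixing $k_h=k$ settles in $O$. Arrays carry the product topology.
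\begin{lemma}[Complexity of nested limits]\label{lem:borel}
(i) For disjoint open sets $O,O'\subseteq\mathbb{R}$, there is a $\Sigma^0_{h+1}$ set $\mathcal{B}_h(O,O')\subseteq\mathbb{R}^{\mathbb{N}^h}$ that contains every array settling in $O$ and no array settling in $O'$. (ii) Let $z\mapsto P_z$ be a weakly continuous map from $\mathcal{Z}$ to the probability measures on a Polish space. If $\mathcal{B}$ is $\Sigma^0_t$ and $c\in\mathbb{R}$, then $\{z:P_z(\mathcal{B})>c\}$ is $\Sigma^0_t$.
\end{lemma}
\begin{proof}
\textbf{(i)} Set $\mathcal{B}_0(O,O')\triangleq O$ and
\[
\mathcal{B}_h(O,O')\triangleq\bigcup_{N}\bigcap_{k\geq N}\{Y:Y^{(k)}\notin\mathcal{B}_{h-1}(O',O)\}.
\]
By induction, each intersection is $\Pi^0_h$, so the union is $\Sigma^0_{h+1}$. Slices that settle in $O$ lie outside $\mathcal{B}_{h-1}(O',O)$, and slices that settle in $O'$ lie inside it. This gives both required properties.

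\noindent\textbf{(ii)} For $t=1$, this is the portmanteau theorem. For $t>1$, write $\mathcal{B}$ as an increasing union of $\Pi^0_{t-1}$ sets $\mathcal{A}_N$. Then $P_z(\mathcal{B})>c$ if and only if $P_z(\mathcal{A}_N^{\rm c})\leq1-c-1/N$ for some $N$. By induction, each of these conditions defines a $\Pi^0_{t-1}$ set.
\end{proof}
Next we show that $t$ linear levels can encode $\Sigma^0_t$ sets. A \emph{family in} $[0,1]^t$ is a map $\Gamma$ from $\mathcal{Z}$ to the nonempty subsets of $[0,1]^t$ whose graph is closed.
\begin{lemma}[Encoding by lexicographic minima]\label{lem:encode}
Let $t\geq1$, let $S_1,S_2,\ldots\subseteq\mathcal{Z}$ be $\Sigma^0_t$ sets, and put $\chi(z)\triangleq(1_{S_q}(z))_{q\geq1}\in\mathcal{Z}$. There is a family $\Gamma$ in $[0,1]^t$ such that the last coordinate of $\lexmin\Gamma(z)$ equals $\tau(\chi(z))$ for every $z$.
\end{lemma}
\begin{proof}
Let $(B_t)$ be the statement of the lemma. Let $(A_t)$ be the statement that, for a single $\Sigma^0_t$ set $S$, some family in $[0,1]^t$ gives the last coordinate $1_S(z)$.

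\noindent\emph{Proof of $(A_1)$.} For an open set $S$, take the closed graph $(\mathcal{Z}\times\{1\})\cup(S^{\rm c}\times\{0\})$.

\noindent\emph{$(A_t)$ implies $(B_t)$.} Let $\Gamma_q$ be the family for $S_q$, and set
\[
\Gamma(z)\triangleq\Big\{\textstyle\sum_{q\geq1}2\cdot3^{-q}\xi^q:\ \xi^q\in\Gamma_q(z)\text{ for all }q\Big\}.
\]
The weights sum to one, so $\Gamma(z)\subseteq[0,1]^t$. The graph is a continuous image of the compact set of admissible tuples $(z,\xi^1,\xi^2,\ldots)$, so it is closed. A convergent positive combination of lexicographically nonnegative vectors is lexicographically nonnegative, as one sees at the first coordinate where some summand is nonzero. Hence $\lexmin\Gamma(z)=\sum_q2\cdot3^{-q}\lexmin\Gamma_q(z)$, whose last coordinate is $\tau(\chi(z))$.

\noindent\emph{$(B_t)$ implies $(A_{t+1})$.} If $S$ is $\Sigma^0_{t+1}$, then $S^{\rm c}=\bigcap_qS_q$ for some $\Sigma^0_t$ sets $S_q$. Let $\Gamma$ be given by $(B_t)$, and write $\lexmin\Gamma(z)=(\xi^*,c^*)$ with $c^*\in[0,1]$. Then $c^*=1$ exactly when $z\notin S$. Define a family in $[0,1]^{t+1}$ by
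\[
\Gamma'(z)\triangleq\{(\xi,c,1),\ (\xi,1,0):\ (\xi,c)\in\Gamma(z)\}.
\]
Its lexicographic minimum is the smaller of $(\xi^*,c^*,1)$ and $(\xi^*,1,0)$. The last coordinate is $1$ if $c^*<1$ and $0$ otherwise, so it equals $1_S(z)$.
\end{proof}
One exact gradient of a squared distance function can reveal infinitely many bits about the set. The following substitute avoids this.
\begin{lemma}[Penalties with countably many answers]\label{lem:penalty}
To each nonempty compact convex set $K\subset\mathbb{R}^n$ one can assign a convex function $D_K\geq0$, with a $1$-Lipschitz gradient and zero set $K$, so that: (i) For fixed $x$ and $t>0$, the triple $(D_K(x),\nabla D_K(x),\prox_{tD_K}(x))$ takes countably many values as $K$ varies. (ii) For every family $\Gamma$ in $[0,1]^n$, the map $z\mapsto D_{\conv\Gamma(z)}$ is Borel.
\end{lemma}
\begin{proof}
Enumerate the affine functions with rational coefficients. Rescale them by positive factors to obtain $a_1,a_2,\ldots$ with $|a_\nu(0)|\leq2^{-\nu}$ and $\|\nabla a_\nu\|\leq2^{-\nu}$. For $J\subseteq\mathbb{N}$, let $b_J$ be the supremum of $0$ and the functions $a_\nu$, $\nu\in J$. It is convex and $1$-Lipschitz. Define
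\begin{align*}
J(K)&\triangleq\{\nu:a_\nu<0\text{ on }K\},\\
D_K(x)&\triangleq\min_y\big\{b_{J(K)}(y)+\tfrac12\|x-y\|^2\big\}.
\end{align*}
By strict separation, $b\triangleq b_{J(K)}$ vanishes exactly on $K$. Its Moreau envelope $D_K$ has the same zero set, is convex, and has a $1$-Lipschitz gradient. Moreover \cite[Chapter 6]{Bec17},
\begin{align*}
\nabla D_K(x)&=x-\prox_b(x),\\
\prox_{tD_K}(x)&=x+\tfrac{t}{1+t}\big(\prox_{(1+t)b}(x)-x\big).
\end{align*}

\noindent\textbf{(i)} By these formulas, it suffices to fix $x$ and $t'>0$ and to show that $(y,b(y))$ has countably many possible values, where $y\triangleq\prox_{t'b}(x)$.

Suppose $b(y)>0$. Since $a_\nu\to0$ locally uniformly, $b$ agrees near $y$ with $b_{J_0}$ for some finite set $J_0$. A local minimizer of a convex function is global, so $y=\prox_{t'b_{J_0}}(x)$ and $b(y)=b_{J_0}(y)$. There are countably many finite sets $J_0$.

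Suppose $b(y)=0$. Then $y\in K$, so $a_\nu(y)<0$ for all $\nu\in J(K)$. Fix $N$. The functions with $\nu\in J(K)$ and $\nu\leq N$ remain negative near $y$, and those with $\nu>N$ are $2^{-N}$-Lipschitz. Hence $0\leq b(y')\leq2^{-N}\|y'-y\|$ near $y$. As $N$ is arbitrary, $b$ has zero gradient at $y$. This forces $y=x$.

\noindent\textbf{(ii)} The graph of $\Gamma$ is compact, so $\{z:a_\nu<0\text{ on }\Gamma(z)\}$ is open for each $\nu$. Thus $z\mapsto J(\conv\Gamma(z))\in\{0,1\}^{\mathbb{N}}$ is Borel. If $J$ and $J'$ agree on $[N]$, then $|b_J(y)-b_{J'}(y)|\leq2^{-N}(1+\|y\|)$. The minimum defining the envelope at $x$ is attained within distance one of $x$. The two envelopes therefore differ by at most $2^{-N}(2+\|x\|)$, so the envelope depends continuously on $J$.
\end{proof}

\section{Convergence and depth analysis}
We begin with the innermost limit. Following \cite{PSXN21,You21}, we track an optimality error and two consensus errors. We give the proof in full because of the additional penalty and the rounding.
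\begin{proposition}\label{prop:inner}
Under Assumptions~\ref{assum:RC} and \ref{assum:inner}, the iterates of Algorithm~\ref{alg:main} satisfy $x_{i,k}\to\hat x$ for all $i\in[m]$.
\end{proposition}
\begin{proof}
Let $\bar x_k\triangleq u^T\mathbf{x}_k/m$, $\bar y_k\triangleq\mathbf{1}^T\mathbf{y}_k/m$, and
\begin{align*}
&\Delta_{1,k}\triangleq\|\bar x_k-x_k^*\|,&&\Delta_{2,k}\triangleq\|\mathbf{x}_k-\mathbf{1}\bar x_k\|_{\mathbf{R}},\\
&\Delta_{3,k}\triangleq\|\mathbf{y}_k-v\bar y_k\|_{\mathbf{C}},&&N_k\triangleq\Delta_{1,k}+\Delta_{2,k}+\Delta_{3,k}.
\end{align*}
Below, $c$ denotes positive constants independent of $k$. Relation \eqref{eqn:y} and $\mathbf{y}_1=\mathbf{w}_1$ give $\bar y_k=\mathbf{1}^T\mathbf{w}_k/m$. The gradients $\nabla\Phi_{i,k}$ have a common Lipschitz constant, and $\nabla\Phi_k(x_k^*)=0$. Hence
\begin{equation}\label{eqn:ybounds}
\begin{aligned}
\|\bar y_k-\nabla\Phi_k(\bar x_k)/m\|&\leq c(\Delta_{2,k}+1/k),\\
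\|\mathbf{y}_k\|&\leq c(N_k+1/k).
\end{aligned}
\end{equation}
The updates \eqref{eqn:x} and \eqref{eqn:y} yield
\begin{align*}
&\bar x_{k+1}=\bar x_k-\gamma_k\tfrac{u^Tv}{m}\bar y_k-\tfrac{\gamma_k}{m}u^T(\mathbf{y}_k-v\bar y_k),\\
&\mathbf{x}_{k+1}-\mathbf{1}\bar x_{k+1}=(\mathbf{R}-\tfrac{\mathbf{1}u^T}{m})(\mathbf{x}_k-\mathbf{1}\bar x_k-\gamma_k\mathbf{y}_k),\\
&\mathbf{y}_{k+1}-v\bar y_{k+1}=(\mathbf{C}-\tfrac{v\mathbf{1}^T}{m})(\mathbf{y}_k-v\bar y_k)\\
&\hspace{2.7cm}+(\mathbf{I}-\tfrac{v\mathbf{1}^T}{m})(\mathbf{w}_{k+1}-\mathbf{w}_k).
\end{align*}
The function $\Phi_k$ is $\mu\lambda_k^3$-strongly convex. For large $k$, a gradient step on $\Phi_k$ with step-size $\gamma_ku^Tv/m^2$ thus contracts the distance to $x_k^*$ by the factor $1-\theta k^{-4/5}$, where $\theta\triangleq\mu u^Tv/m^2$. The weights $\lambda_k^2$ and $\lambda_k^3$ change by $\mathcal{O}(1/k)$ per step, so
\begin{align*}
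\|\mathbf{w}_{k+1}-\mathbf{w}_k\|&\leq c\|\mathbf{x}_{k+1}-\mathbf{x}_k\|+c(1+\|\mathbf{x}_k\|)/k.
\end{align*}
Here $\|\mathbf{x}_{k+1}-\mathbf{x}_k\|\leq c\Delta_{2,k}+c\gamma_k\|\mathbf{y}_k\|$ by \eqref{eqn:x}, and $\|\mathbf{x}_k\|\leq c(1+N_k)$ since $\{x_k^*\}$ is bounded. Combine these facts with \eqref{eqn:ybounds}, Lemma~\ref{lem:tik}(ii), Lemma~\ref{lem:net}, and $1/k\leq\gamma_k$. For large $k$, we obtain
\begin{align*}
\Delta_{1,k+1}&\leq(1-\theta k^{-4/5})\Delta_{1,k}+c\gamma_k(\Delta_{2,k}+\Delta_{3,k})\\
&\quad+ck^{-9/10},\\
\Delta_{2,k+1}&\leq\sigma\Delta_{2,k}+c\gamma_kN_k+c/k,\\
\Delta_{3,k+1}&\leq\sigma\Delta_{3,k}+c\Delta_{2,k}+c\gamma_kN_k+c/k.
\end{align*}
Fix one $c$ valid in all three inequalities, and set
\begin{align*}
&Q\triangleq\tfrac{c+2}{1-\sigma},\qquad P\triangleq\tfrac{c+cQ+2}{1-\sigma},\\
&W_k\triangleq P\Delta_{2,k}+Q\Delta_{3,k},\qquad V_k\triangleq\Delta_{1,k}+\gamma_kW_k.
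\end{align*}
Since $\gamma_{k+1}\leq\gamma_k$, there is a constant $c'$ such that
\begin{align*}
V_{k+1}\leq{}&(1-\theta k^{-4/5})\Delta_{1,k}+\gamma_k(P-2)\Delta_{2,k}\\
&+\gamma_k(Q-2)\Delta_{3,k}+c'\gamma_k^2N_k+c'k^{-9/10}.
\end{align*}
As $\gamma_k^2=1/k=o(k^{-4/5})$, for large $k$ this gives
\[
V_{k+1}\leq(1-\tfrac{\theta}{2}k^{-4/5})V_k+c'k^{-9/10}.
\]
For any $\epsilon>0$, the positive part of $V_k-\epsilon$ therefore eventually contracts by $1-\frac\theta2k^{-4/5}$ at each step. Since $\sum_kk^{-4/5}=\infty$, we get $V_k\to0$ and $\Delta_{1,k}\to0$. The inequalities for $\Delta_{2,k+1}$ and $\Delta_{3,k+1}$ now give, for large $k$,
\[
W_{k+1}\leq(1-1/\max\{P,Q\})W_k+o(1).
\]
Hence $W_k\to0$, and Lemma~\ref{lem:tik}(ii) completes the proof.
\end{proof}

We now construct the hard instances. Suppose $d\geq2$, so that $d=\ell-s-1$. By the definition of $s$, each agent lacks some term of the first $s+1$ levels. Choose a smallest set $\{e_1,\ldots,e_p\}\subseteq E_1\cup\cdots\cup E_{s+1}$ that is contained in no $I_i$. Then $2\leq p\leq m$. Assume that
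\begin{align}\label{eqn:dim}
n\geq d+2(p-1).
\end{align}
Let $\mathcal{U}$ be a universal $\Sigma^0_d$ set. Splitting $\mathbb{N}$ into infinitely many infinite sets gives a homeomorphism $z\mapsto(z^{[1]},z^{[2]},\ldots)$ from $\mathcal{Z}$ onto $\mathcal{Z}^{\mathbb{N}}$. Define the $\Sigma^0_d$ sets
\begin{align}\label{eqn:Sq}
S_q\triangleq\{z:(z^{[q]},z)\in\mathcal{U}\},\qquad q\in\mathbb{N}.
\end{align}
Let $\Gamma$ and $\chi$ be given by Lemma~\ref{lem:encode} for these sets.

Write a point of $\mathbb{R}^n$ as $x=(\xi,\zeta^1,\ldots,\zeta^{p-1},x')$, where $\xi\in\mathbb{R}^d$, $\zeta^r\in\mathbb{R}^2$, and $x'$ holds any remaining coordinates. Let $\pi(\alpha)\triangleq(\tau(\alpha),\tau(\alpha)^2)$. Define $p$ families in $[0,1]^n$ by
\begin{align*}
\Gamma^r(\alpha)\triangleq\{&x\in[0,1]^n:\zeta^r=\pi(\alpha)\},\qquad r<p,\\
\Gamma^p(\alpha)\triangleq\{&(\xi,\pi(\beta^1),\ldots,\pi(\beta^{p-1}),0):\ \beta^r\in\mathcal{Z},\\
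&\ \xi\in\Gamma(\beta^1\oplus\cdots\oplus\beta^{p-1}\oplus\alpha)\}.
\end{align*}
Their graphs are closed by compactness. The last family acts as a table, and the others point to one of its entries. Given \emph{shares} $\alpha^1,\ldots,\alpha^p\in\mathcal{Z}$, set
\begin{equation}\label{eqn:hard}
\begin{aligned}
&\phi_{e_r}\triangleq D_{\conv\Gamma^r(\alpha^r)}\quad(r\in[p]),\\
&F_{s+1+j}(x)\triangleq\xi_j\quad(j\in[d-1]),\qquad F_\ell(x)\triangleq\tfrac12\|x\|^2.
\end{aligned}
\end{equation}
All other terms of the first $s+1$ levels are zero. Each later level is divided equally among its terms.

Let $\mathbb{P}$ be the uniform measure on $\Omega\triangleq[0,1]\times\mathcal{Z}^{p-1}$, whose points are $(\omega,\alpha^1,\ldots,\alpha^{p-1})$. For $z\in\mathcal{Z}$, let $\mathcal{I}(z)$ be the random problem \eqref{eqn:hard} with last share
\[
\alpha^p\triangleq z\oplus\alpha^1\oplus\cdots\oplus\alpha^{p-1}.
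\]
\begin{proposition}\label{prop:hard}
(a) For every $z$ and every choice of shares, $\mathcal{I}(z)$ satisfies Assumption~\ref{assum:problem}, and the $d$th coordinate of its solution is $\tau(\chi(z))$.

\noindent (b) Fix a run, and let $o(z)$ be its output on $\mathcal{I}(z)$, viewed as a random vector on $\Omega$. Then $\mathbb{P}(o(z')\neq o(z))\to0$ as $z'\to z$.
\end{proposition}
\begin{proof}
\textbf{(a)} Consider a point of $\conv\Gamma^p(\alpha^p)$ with $\zeta^r=\pi(\alpha^r)$ for all $r<p$. Write it as a finite convex combination of points of $\Gamma^p(\alpha^p)$ with positive weights. Under these weights, $\tau(\beta^r)$ has mean $\tau(\alpha^r)$ and second moment $\tau(\alpha^r)^2$. Its variance is zero, so $\beta^r=\alpha^r$ at every point of the combination. Consequently,
\begin{align*}
&\textstyle\bigcap_{r=1}^p\conv\Gamma^r(\alpha^r)\\
&\qquad=\conv\Gamma(z)\times\{(\pi(\alpha^1),\ldots,\pi(\alpha^{p-1}),0)\}.
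\end{align*}
This set is nonempty. The terms of the first $s+1$ levels are nonnegative, and it is their common zero set. It therefore equals $X_{s+1}$.

Taking a convex hull preserves the lexicographic minimum. The next $d-1$ levels thus fix $\xi_1,\ldots,\xi_{d-1}$ at the corresponding coordinates of $\lexmin\Gamma(z)$. Only $\xi_d\geq0$ remains free, and $F_\ell$ selects its least value. By Lemma~\ref{lem:encode}, this value is $\tau(\chi(z))$.

\noindent\textbf{(b)} Let $\rho$ be a Borel function of the $p$ shares that takes countably many values and ignores at least one share. Write $\rho[z]$ for its value on the shares of $\mathcal{I}(z)$. We first show that
\begin{align}\label{eqn:onestep}
\mathbb{P}(\rho[z']\neq\rho[z])\to0\quad\text{as }z'\to z.
\end{align}
This is trivial if $\rho$ ignores $\alpha^p$. Otherwise, delete an ignored share and regard $\rho$ as a function on $\mathcal{Z}^{p-1}$. The remaining shares have the uniform law $P_0$. Replacing $z$ by $z'$ translates them by $\delta\triangleq(0,\ldots,0,z\oplus z')$. The probability in \eqref{eqn:onestep} equals
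\[
\textstyle\sum_A P_0\big(A\setminus(A\oplus\delta)\big),
\]
where $A$ ranges over the level sets of $\rho$. Each $A$ can be approximated in measure by sets that depend on finitely many bits, and such a set is invariant under all $\delta$ close enough to zero. Hence each summand tends to zero. It is also at most $P_0(A)$, so dominated convergence proves \eqref{eqn:onestep}.

Now fix the seed $\omega$, and take probabilities over the shares only. Let $T_t(z)$ be the board after $t$ steps, frozen once the run stops. Given a board $T$, the next action is determined. Let $\rho_T$ be the entry that it appends, as a function of the shares, and let $\rho_T$ be constant if the action is to stop. This function is Borel by Lemma~\ref{lem:penalty}(ii). A message is an integer, and it ignores a share because its sender lacks one of the terms $e_r$. A query has countably many possible answers by Lemma~\ref{lem:penalty}(i), and it depends on at most one of the $p\geq2$ shares.

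Thus \eqref{eqn:onestep} applies to every $\rho_T$. By induction, only countably many boards can occur. We have
\begin{align*}
&\mathbb{P}(T_{t+1}(z')\neq T_{t+1}(z))\leq\mathbb{P}(T_t(z')\neq T_t(z))\\
&\quad+\textstyle\sum_T\min\big\{\mathbb{P}(T_t(z)=T),\ \mathbb{P}(\rho_T[z']\neq\rho_T[z])\big\}.
\end{align*}
Dominated convergence and induction give $\mathbb{P}(T_t(z')\neq T_t(z))\to0$ for each $t$. By bounded convergence, this remains true after integrating over $\omega$.

If the run on $\mathcal{I}(z)$ stops within $t$ steps and $T_t(z')=T_t(z)$, then $o(z')=o(z)$. By Fubini's theorem, the run on $\mathcal{I}(z)$ stops $\mathbb{P}$-almost surely. Letting $z'\to z$ and then $t\to\infty$ proves the claim.
\end{proof}
We can now determine the least depth for every ownership pattern.
\begin{theorem}[Exact depth of the multilevel model]\label{thm:main}
Fix an ownership pattern, and let $d$ be given by \eqref{eqn:d}.

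\noindent (a) Under Assumptions~\ref{assum:problem} and \ref{assum:RC}, Algorithm~\ref{alg:main} with inputs \eqref{eqn:inputs} satisfies, for every agent $i$,
\[
\lim_{k_d\to\infty}\cdots\lim_{k_2\to\infty}\ \lim_{k\to\infty}x_{i,k}=x^*.
\]
It defines a deterministic protocol of depth $d$ that succeeds on every instance.

\noindent (b) Let $d\geq2$ and let \eqref{eqn:dim} hold, for which $n\geq\ell+2m-3$ suffices. For every protocol of depth less than $d$, there is an instance of the form \eqref{eqn:hard} on which it succeeds with probability zero.
\end{theorem}
\begin{proof}
\textbf{(a)} The functions $H_j\triangleq\sum_iH_{j,i}$ are strongly convex. For $\bar s+1\leq j\leq\ell-1$, let $x^{(j)}$ minimize $H_{j+1}$ over $X_j$. Proposition~\ref{prop:inner} gives $x_{i,k}\to x^{(\bar s+1)}$. For $j\geq\bar s+2$, the point $x^{(j-1)}$ minimizes $F_j+H_{j+1}/k_{j-\bar s}$ over $X_{j-1}$, and $H_{j+1}$ does not depend on $k_{j-\bar s}$. By Lemma~\ref{lem:tik}(i), $x^{(j-1)}\to x^{(j)}$ as $k_{j-\bar s}\to\infty$. The last of these points is $x^{(\ell-1)}=x^*$.

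To obtain a protocol, fix the initial points, let each agent post an integer code of its rational vector $w_{i,k}$, and return $x_{1,k_1}$. All iterates are then functions of the board. It remains to check that the projection of a point $x$ onto $X_{\bar s}$, which gives $\nabla\psi_1(x)$, is Borel in $x$ and the terms of agent $1$. By Lemma~\ref{lem:tik}(i), it is an iterated sequential limit of the minimizers of $F_1+\eta_1(F_2+\cdots+\eta_{\bar s}\|\cdot-x\|^2)$. Each of these depends continuously on $x$ and the terms.

\noindent\textbf{(b)} After adding dummy indices, we may assume that the depth is $h=d-1$. Let $Y(z)\in\mathbb{R}^{\mathbb{N}^h}$ be the random array formed by the $d$th coordinates of the outputs on $\mathcal{I}(z)$. By Proposition~\ref{prop:hard}(b), the map $z\mapsto Y(z)$ is continuous in probability.

Fix a countable algebra that generates the Borel sets of $\Omega$, and list its members of positive probability as $A_1,A_2,\ldots$. For each $q$, take disjoint open sets $O_q$ and $O_q'$ containing the disjoint compact sets $\tau(\{\alpha:\alpha_q=0\})$ and $\tau(\{\alpha:\alpha_q=1\})$, respectively. Define
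\[
M_q\triangleq\big\{z:\mathbb{P}\big(Y(z)\in\mathcal{B}_h(O_q,O_q')\mid A_q\big)>\tfrac12\big\}.
\]
The conditional law of $Y(z)$ given $A_q$ is weakly continuous in $z$. By Lemma~\ref{lem:borel}, each $M_q$ is therefore $\Sigma^0_d$. Choose $z$ so that $z^{[q]}$ is a code of $M_q$ for every $q$. By \eqref{eqn:Sq},
\begin{align}\label{eqn:diag}
z\in S_q\iff z\in M_q\qquad\text{for all }q.
\end{align}
Let $\Omega_0\subseteq\Omega$ be the event that the protocol succeeds on $\mathcal{I}(z)$, and suppose $\mathbb{P}(\Omega_0)>0$. The algebra approximates $\Omega_0$ in measure, so $\mathbb{P}(\Omega_0\mid A_q)>\frac12$ for some $q$. On $\Omega_0$, condition \eqref{eqn:success} and Proposition~\ref{prop:hard}(a) show that $Y(z)$ settles in every neighborhood of $\tau(\chi(z))$.

If $z\notin S_q$, then $Y(z)$ settles in $O_q$ on $\Omega_0$, and hence $z\in M_q$. If $z\in S_q$, then $Y(z)$ settles in $O_q'$ on $\Omega_0$, and hence $z\notin M_q$. Both cases contradict \eqref{eqn:diag}. Thus $\mathbb{P}(\Omega_0)=0$. By Fubini's theorem, almost every choice of $\alpha^1,\ldots,\alpha^{p-1}$ gives an instance on which the protocol fails for almost every seed.
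\end{proof}
The first consequence concerns the ownership pattern of \cite{You21}, extended to $\ell$ levels.
\begin{corollary}[Private and replicated data]\label{cor:private}
Let $m\geq2$. In each of the following settings, the least depth that suffices for all instances is $\ell-1$.

\noindent (a) Each agent holds one private term on each level, and $n\geq\ell+1$.

\noindent (b) Each agent knows all terms except one term of the first level, and $n\geq\ell+2m-3$.

\noindent (c) A centralized randomized method with Borel rules accesses $F_1,\ldots,F_\ell$ through exact values and gradients, and $n\geq\ell+1$.
\end{corollary}
\begin{proof}
In (a) and (b) we have $s=0$, and in (a) we have $p=2$. Both parts follow from Theorem~\ref{thm:main}. A method as in (c) can be simulated by queries in setting (a), which gives the lower bound. For the upper bound, run Algorithm~\ref{alg:main} with one agent and with $\bar s$ replaced by $0$. The proof of Theorem~\ref{thm:main}(a) still applies, and only gradients are used.
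\end{proof}
The second consequence determines when the two special cases of \cite{You21} can be combined in one loop.
\begin{corollary}[Constrained least-norm selection]\label{cor:three}
Consider problem \eqref{eqn:three} under Assumptions~\ref{assum:problem} and \ref{assum:RC}.

\noindent (a) If one agent knows all the penalties, depth one suffices.

\noindent (b) Suppose the constraints of agent $i$ are $A_ix=b_i$ and $B_ix\leq c_i$, with $\psi_i(x)=\frac12\|A_ix-b_i\|^2+\frac12\|\max\{0,B_ix-c_i\}\|^2$. Then depth one suffices even if the constraints are private.

\noindent (c) For general private penalties, $m\geq2$, and $n\geq4$, the least depth is two. Two limits are needed even for a public linear cost.
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:main}(a) with $s\geq1$. For (b), Hoffman's bound \cite{Hof52} states that the distance to a nonempty polyhedron is at most a constant times the norm of the constraint violation. This gives Assumption~\ref{assum:inner}(b), and Proposition~\ref{prop:inner} applies with $f_i=\|\cdot\|^2/(2m)$. In (c) we have $s=0$ and $p=d=2$, and the instances \eqref{eqn:hard} have the form \eqref{eqn:three} with $F_2(x)=\xi_1$.
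\end{proof}
\begin{remark}[The role of measurability]
The lower bound cannot be proved from the finiteness of the messages alone. Under the continuum hypothesis, depth one suffices for every pattern if the rules need not be Borel. The argument combines identification by enumeration \cite{Gol67} with a classical well-ordering device (cf.\ \cite{Dav74}).

Well-order the convex functions on $\mathbb{R}^n$ so that each has countably many predecessors. Each agent lists the instances none of whose terms comes after the last term it knows in this order. The true instance appears, say at position $N$, on the list of an agent who knows the last term overall. In run $k$, all terms are queried at the first $k$ points of a dense sequence. Each agent reports the first position on its list, if any, that agrees with the answers, together with the solution of that instance to accuracy $1/k$. A report with the smallest position is returned. Only finitely many false instances occupy positions up to $N$, and each is eventually refuted. Hence the outputs converge to $x^*$.
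\end{remark}

\section{Illustrative examples}
\noindent\textbf{(1) A planar hierarchy:} Let $X_1$ be the convex hull of $(c,1)$, $(1,1)$, and $(1,0)$, where $c\in[0,1]$. Let $F_2$ be the first coordinate and $F_3=\frac12\|\cdot\|^2$. The solution is $(c,1)$ if $c<1$ and $(1,0)$ if $c=1$. For $c<1$, the optimality condition shows that $(c,1)$ minimizes $F_2+F_3/k_2$ over $X_1$ exactly when $(k_2+c)(1-c)\geq1$.

\noindent\textit{Insights:} This is the inductive step of Lemma~\ref{lem:encode}. The solution depends on whether $c=1$, while in the hard instances $c$ is itself available only as a limit. Those instances use infinitely many affine pieces. Structured classes can have smaller depth, as Corollary~\ref{cor:three}(b) shows.

\noindent\textbf{(2) Two agents and five levels:} Table~\ref{tab:patterns} evaluates Theorem~\ref{thm:main} for agents A and B with $n\geq6$. The entry AB denotes a level to which each agent contributes a private term.
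\begin{table}[h]
\centering
\caption{Least depth for several ownership patterns}\label{tab:patterns}
\begin{tabular}{lcc}
\toprule
Owners of levels $1,\ldots,5$ & $s$ & Depth\\
\midrule
AB, A, A, A, A & 0 & 4\\
A, B, B, B, B & 1 & 3\\
A, B, A, B, A & 1 & 3\\
A, A, B, B, B & 2 & 2\\
A, A, A, AB, AB & 3 & 1\\
B, B, B, B, A & 4 & 1\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textit{Insights:} Agent B owns four levels in both the second and the last row, yet the depths are three and one. The second and third rows show that further changes of owner cost nothing. What matters is the first level at which no agent knows the whole problem so far. Every level after it costs one limit, even if that level is linear and known to all.

\end{document}
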